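# Output Alphabets of Optimal Privacy-Aware MMSE Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real random variable $Y$ with at most $n$ values is released through a channel $P_{Z|Y}$. The channel minimizes the minimum mean-squared error (MMSE) of $Y$ given $Z$, subject to a bound on the maximal correlation between $Z$ and a private variable $X$ with at most $m$ values. We study the number $N(m,n)$ of output symbols that an exactly optimal channel needs, in the worst case over the source and the privacy level. The previously stated bound $n+1$ holds if and only if $m=2$ or $n\le5$. We prove that $N(2,n)=n$, and that $N(m,n)=n+m(m-1)/2$ when $m\ge3$ and $n\ge\min\{m(m-1)/2+5,\,cm\}$, for an absolute constant $c$. For all $m,n\ge2$, we show that $N(m,n)=n+k^2/2+O(k)$ with $k=\min\{m,n\}$.

## I. Introduction and Preliminaries

Alice holds a measurement $Y$ that Bob would like to estimate. It is correlated with a variable $X$ that she wants to hide, so she sends him only the output $Z$ of a *privacy filter* $P_{Z|Y}$. Asoodeh, Alajaji and Linder [1] say that the filter provides *$\varepsilon$-strong estimation privacy* if
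$$\mathsf{mmse}(f(X)|Z)\ge(1-\varepsilon)\,\mathsf{var}(f(X))\quad\text{for every } f.$$
They show that this is equivalent to $\rho_m^2(X;Z)\le\varepsilon$, where $\rho_m$ is the maximal correlation. *Weak* estimation privacy requires the inequality only for $f(x)=x$. The least values of $\mathsf{mmse}(Y|Z)/\mathsf{var}(Y)$ under the two constraints are denoted by $\mathsf{sENSR}_\varepsilon(X;Y)$ and $\mathsf{wENSR}_\varepsilon(X;Y)$.

How many symbols does Alice need to attain these values? It is stated without proof in [1, Sec. II], as a consequence of the Support Lemma, that $|\mathcal Y|+1$ suffice under strong privacy. This bound is valid for guessing probability [2] and for $\chi^2$-information [16], where the leakage is the average of a single function of the posterior. A bound on maximal correlation, however, is a matrix inequality. If $|\mathcal X|=m$ and $|\mathcal Y|=n$, counting the entries of the matrix gives only
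$$|\mathcal Z|\le n+m(m-1)/2. \tag{1}$$

One might expect (1) to be wasteful, since Bob estimates only one real number. We show that in the worst case it is exact for all $m\ge3$, as soon as $n$ exceeds a constant multiple of $m$. For $m=n$, the worst case is $n^2/2+O(n)$. The bound $n+1$ first fails at $(m,n)=(3,6)$. For binary $X$, and under weak privacy, $n$ symbols always suffice. The lower bounds concern exact optimality. They hold for every sufficiently small $\varepsilon>0$, with a source that depends on $\varepsilon$. The formulas of [1] for binary $Y$ are unaffected.

Counting bounds like (1) are standard in constrained information design [5], and they are tight when the objective and the constraints may be chosen freely [3]. Sayin and Başar [13] expressed quadratic signaling problems through completely positive matrices. The largest cp-rank in order $n$ is $n^2/2+O(n)$, by work of Lavi [8] that sharpens that of Bomze, Schachinger and Ullrich [4]. From [4] we borrow the use of a nonnegative quadratic with finitely many zeros. These results do not settle our question, because a scalar utility allows the quadratic only *one* direction of negative curvature. Constructing such quadratics is our main task.

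Quadratics with one negative direction also appear in hardness proofs [11], [15]. The indefinite geometry we use is related to that of Rayo and Segal [12] and of Kramkov and Sîrbu [7].

Section II reformulates the problem and gives the upper bounds. Section III determines when $n+1$ symbols suffice and proves that (1) is exact for large $n$. Section IV treats alphabets of comparable size, using a construction given in the Appendix.

## II. Upper Bounds on the Output Alphabet

Throughout, $X$ and $Y$ are non-constant real random variables with finite alphabets, and $X-Y-Z$ is a Markov chain.

**Definition 1.** For $m,n\ge2$, let $N(m,n)$ be the least integer $K$ such that $\mathsf{sENSR}_\varepsilon(X;Y)$ is attained by a filter with at most $K$ outputs whenever $|\mathcal X|\le m$, $|\mathcal Y|\le n$ and $\varepsilon\ge0$.

### A. A formulation in terms of posteriors

Let $Y$ take the values $y_1,\dots,y_n$ with probability vector $\pi>0$, and let $\Delta\subset\mathbb R^n$ be the probability simplex. A filter determines the law $\nu$ of the posterior $p=P_{Y|Z}(\cdot|Z)\in\Delta$, and $\nu$ has mean $\pi$. Conversely, every law with mean $\pi$ comes from a filter, which has $K$ outputs if the law has $K$ atoms.

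Put $d=|\mathcal X|-1$, and let $f=(f_1,\dots,f_d)$ be an orthonormal basis of the centered functions of $X$. Set
$$a_i=\mathbb E[f(X)|Y=y_i],\qquad a(p)=\sum_ip_ia_i,\qquad y(p)=\sum_ip_iy_i.$$
By the law of total variance, a filter attains $\mathsf{sENSR}_\varepsilon$ exactly when $\nu$ solves
$$\max\ \mathbb E_\nu[y(p)^2]\quad\text{subject to}\quad \mathbb E_\nu[p]=\pi,\quad \mathbb E_\nu[a(p)a(p)^T]\preceq\varepsilon I. \tag{2}$$
The weak problem is (2) with $d=1$ and with $f(X)$ the standardized version of $X$.

Let $\mathbb S^d$ be the space of symmetric $d\times d$ matrices, and define
$$\phi(p)=\big(p,\ a(p)a(p)^T\big)\in\mathbb R^n\times\mathbb S^d.$$

A matrix is *completely positive* if it is a sum of matrices $bb^T$ with $b\ge0$. Its *cp-rank* is the least number of terms in such a sum. Let $\mathrm{cpr}(n)$ be the largest cp-rank in order $n$. Carathéodory's theorem gives $\mathrm{cpr}(n)\le n(n+1)/2$. It is known that $\mathrm{cpr}(n)=n$ for $n\le4$ [9] and that $\mathrm{cpr}(5)=6$ [14].

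The next proposition applies the arguments of [5] and [13] to (2).

**Proposition 1.** *Problem (2) has a finitely supported solution. For a solution with the fewest atoms, the vectors $\phi(p)$ of its atoms are linearly independent. Moreover,*
$$N(m,n)\le\min\{n+m(m-1)/2,\ \mathrm{cpr}(n)\}.$$

*Proof.* A solution exists by weak compactness. The objective and the constraints depend only on the completely positive matrix $M=\mathbb E_\nu[pp^T]$, since $\mathbb E_\nu[p]=M\mathbf 1$. If $M=\sum_zb_zb_z^T$ with nonzero $b_z\ge0$, then the atoms $b_z/(\mathbf 1\cdot b_z)$ with weights $(\mathbf 1\cdot b_z)^2$ give the same $M$. So $\mathrm{cpr}(n)$ atoms suffice.

Suppose the vectors $\phi(p)$ of the atoms satisfy a nontrivial linear relation. Its coefficients sum to zero. Move the weights along this relation, in a direction that does not decrease the objective, until one weight vanishes. This preserves the constraints and removes an atom. The remaining bound is the dimension of $\mathbb R^n\times\mathbb S^{m-1}$. ∎

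### B. The Lagrangian

For $\omega=(a,y)$ and $\omega'=(a',y')$ in $\mathbb R^d\times\mathbb R$, write
$$\langle\omega,\omega'\rangle=a\cdot a'-yy',\qquad\langle\omega\rangle=\langle\omega,\omega\rangle.$$
A *letter* is a point $\omega_i=(a_i,y_i)$ together with a *radius* $R_i\ge0$. Given $n$ letters, put $\omega(p)=\sum_ip_i\omega_i$, and for $p\in\Delta$ define
$$C(p)=\langle\omega(p)\rangle+\sum_ip_i\big(R_i^2-\langle\omega_i\rangle\big)=p^TGp, \tag{3}$$
where $2G_{ij}=R_i^2+R_j^2-\langle\omega_i-\omega_j\rangle$. Every nonnegative function on $\Delta$ of the form $|a(p)|^2-y(p)^2+(\text{affine})$ can be written as (3), with $R_i^2=C(e_i)$.

Suppose that $C\ge0$ on $\Delta$ and $C(p)=0$. The derivative of $C$ at $p$ vanishes along the smallest face containing $p$. So for every $q$ in the affine hull of this face,
$$C(q)=\langle\omega(q)-\omega(p)\rangle\ge0. \tag{4}$$
The inequality holds for $q$ near $p$, and hence for all such $q$ by homogeneity. In particular, $R_i^2=\langle\omega_i-\omega(p)\rangle$ whenever $p_i>0$.

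### C. Weak privacy and binary $X$

**Theorem 1.** *The value $\mathsf{wENSR}_\varepsilon(X;Y)$ is attained with at most $|\mathcal Y|$ outputs. Also, $N(2,n)=n$.*

*Proof.* Both problems are (2) with $d=1$. Among the solutions with the fewest atoms, choose $\nu$ to minimize the sum of the support sizes of its atoms. Suppose that $\nu$ has more than $n$ atoms. By Proposition 1 it has $n+1$ atoms $p^1,\dots,p^{n+1}$, and the $\phi(p^z)$ form a basis of $\mathbb R^{n+1}$. Hence the $p^z$ span $\mathbb R^n$, and $\varepsilon>0$.

The value of (2) is concave in $(\pi,\varepsilon)$ and nondecreasing in $\varepsilon$. Since $a(\pi)=0$, the point $(\pi,\varepsilon)$ is in the relative interior of its domain. A supergradient gives $\lambda\ge0$ and an affine function $u$ such that
$$C(p)=\lambda a(p)^2-y(p)^2+u(p)$$
is nonnegative on $\Delta$ and vanishes at every $p^z$. Write $C$ as (3), with $\omega_i=(\alpha_i,y_i)$ and $\alpha_i=\sqrt\lambda\,a_i$.

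*Case 1: some radius is positive.* Let $p$ be a zero of $C$. By (4), the vectors $\omega_i-\omega(p)$ with $p_i>0$ span a subspace of $\mathbb R^2$ on which $\langle\cdot\rangle\ge0$. They are therefore multiples of a single vector $(1,\theta)$ with $|\theta|\le1$, and
$$R_i=\sqrt{1-\theta^2}\;|\alpha_i-\alpha(p)|\qquad(p_i>0). \tag{5}$$

If $R_i>0$, the sign $s_i$ of $\alpha_i-\alpha(p)$ is the same for all zeros $p$ with $p_i>0$. Otherwise, two such zeros satisfy $\alpha(p)<\alpha_i<\alpha(p')$, and
$$|y(p)-y(p')|\le|y(p)-y_i|+|y_i-y(p')|<\alpha(p')-\alpha(p).$$
This gives $C(\frac{p+p'}2)=-\frac14\langle\omega(p)-\omega(p')\rangle<0$, which is impossible.

Put $s_i=0$ when $R_i=0$. By (5), every zero satisfies $\sum_ip_is_iR_i=0$. This contradicts the fact that the $p^z$ span $\mathbb R^n$.

*Case 2: all radii vanish.* Some atom, say $p^1$, is not a vertex. On the smallest face containing it, $C$ is convex by (4) and zero at the vertices. So $C$ vanishes on this face.

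Let $p^1(\tau)$, $0\le\tau\le1$, be the segment from $p^1$ to a vertex of the face. By compactness, there is a largest $\tau$ for which $\mathbb E_\nu\phi$ is a convex combination of $\phi(p^1(\tau)),\phi(p^2),\dots,\phi(p^{n+1})$. This combination is a feasible law. It is also optimal, because it has the same mean of $\phi$ as $\nu$ and is supported on zeros of $C$.

By minimality and Proposition 1, its weights are positive and its $n+1$ vectors form a basis. Both properties persist under a small change of $\tau$, so $\tau=1$. The sum of the support sizes has then decreased, a contradiction.

Finally, for $\varepsilon=1$ an optimal filter must reveal $Y$, so $N(2,n)\ge n$. ∎

## III. Characterization of $N(m,n)$ for Non-Binary $X$

### A. Configurations

**Definition 2.** A family of $n$ letters is a *configuration* if $C\ge0$ on $\Delta$ and the zero set $T$ of $C$ in $\Delta$ is finite and nonempty. Its *rank* is $\dim\operatorname{span}\phi(T)$. Thus
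$$\text{rank}=\dim\operatorname{span}T+\dim W,\qquad W=\{S\in\mathbb S^d:(0,S)\in\operatorname{span}\phi(T)\}. \tag{6}$$

**Lemma 1.** *Suppose there is a configuration of $n$ letters in $\mathbb R^d\times\mathbb R$ with rank $r\ge2$. Then for every sufficiently small $\varepsilon>0$ there is a pair $(X,Y)$, with $|\mathcal X|=d+1$ and $|\mathcal Y|\le n$, for which every filter attaining $\mathsf{sENSR}_\varepsilon$ has at least $r$ outputs. In particular, $N(d+1,n)\ge r$.*

*Proof.* Delete the letters that occur in the support of no zero. Choose a law $\mu$ with support $T$ such that $\mathbb E_\mu\phi$ is not a linear combination of fewer than $r$ vectors from $\phi(T)$. This is possible because the positive combinations of $\phi(T)$ contain an open subset of their span, which finitely many proper subspaces cannot cover. Put $\pi=\mathbb E_\mu[p]$ and $\Sigma=\operatorname{Cov}_\mu a(p)$.

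For small $\delta>0$, let $Y$ take the distinct values $y_i+\delta i$ with probabilities $\pi_i$. Put $m=d+1$. Let $s_1,\dots,s_m\in\mathbb R^d$ be the vertices of a regular simplex, with $\sum_xs_x=0$ and $\sum_xs_xs_x^T=mI$. Define
$$b_i=(\Sigma+\delta I)^{-1/2}(a_i-a(\pi)),\qquad P_{X|Y}(x|y_i+\delta i)=\frac{1+\sqrt\varepsilon\,s_x\cdot b_i}{m}.$$
This is a channel for all small $\varepsilon$, and $X$ is uniform. We may take $f(x)=s_x$, whose conditional means are $\sqrt\varepsilon\,b_i$. The privacy constraint becomes
$$\operatorname{Cov}_\nu a(p)\preceq\Sigma+\delta I.$$
It does not depend on $\varepsilon$, and $\mu$ satisfies it.

Suppose that for arbitrarily small $\delta$ there is an optimal law with fewer than $r$ atoms. A subsequential limit $\nu$ has fewer than $r$ atoms and mean $\pi$. It also satisfies $\operatorname{Cov}_\nu a\preceq\Sigma$ and $\mathbb E_\nu y^2\ge\mathbb E_\mu y^2$. Therefore
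$$0\le\mathbb E_\nu C-\mathbb E_\mu C=\operatorname{tr}(\operatorname{Cov}_\nu a-\Sigma)-(\mathbb E_\nu y^2-\mathbb E_\mu y^2)\le0.$$
So $\nu$ is supported on $T$ and $\operatorname{Cov}_\nu a=\Sigma$. Hence $\mathbb E_\nu\phi=\mathbb E_\mu\phi$, contrary to the choice of $\mu$. ∎

We call two letters

- *tangent* if $\langle\omega_i-\omega_j\rangle=(R_i+R_j)^2$, that is, $G_{ij}=-R_iR_j$;
- *separated* if $\langle\omega_i-\omega_j\rangle<(R_i-R_j)^2$, that is, $G_{ij}>R_iR_j$.

**Lemma 2.** *Let two configurations share either no letter or exactly one letter, of positive radius. Suppose each unshared letter of the first is separated from each unshared letter of the second. Then their union is a configuration, and its zero set is the union of the two zero sets.*

*Proof.* Let $x$ and $x'$ be the parts of $p\in\Delta$ on the two sets of unshared letters. We must show that $C(p)>0$ when both are nonzero. In that case,
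$$H:=x^TGx'>\Big(\sum_lR_lx_l\Big)\Big(\sum_lR_lx'_l\Big)\ge0,$$
which settles the disjoint case.

If letter $0$ is shared, put $s=R_0p_0$, $\alpha=(Gx)_0/R_0$ and $A=x^TGx\ge0$. Define $\alpha'$ and $A'$ likewise. Then
$$C(p)=s^2+2s(\alpha+\alpha')+A+A'+2H.$$
We know that $t^2+2t\alpha+A\ge0$ for all $t\ge0$, and likewise for $\alpha',A'$. So $C(p)\ge2H>0$ if $\alpha$ or $\alpha'$ is nonnegative.

If both are negative, then $A\ge\alpha^2$ and $A'\ge\alpha'^2$. Nonnegativity of $C$ on the edges at letter $0$ gives $G_{0l}\ge-R_0R_l$, so $H>\alpha\alpha'$. Hence $C(p)>(s+\alpha+\alpha')^2\ge0$. ∎

**Remark 1.** Translating a configuration along the $y$-axis changes neither $G$ nor $\phi$. A large translation separates it from any given configuration, so any two configurations can be joined. Joining a single letter of radius zero raises the rank by one.

### B. A family of configurations on the pentagon

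Let $d\ge2$, and let $\mathbf e_1,\mathbf e_2$ be orthonormal in $\mathbb R^d$. For $s\ge2$ put $A_s=\sqrt{257(1+s^2)}$, and let $v_s\in\mathbb R^d$ be a unit vector. Consider the following letters.

| letter | $a$ | $y$ | radius |
|---|---|---|---|
| $P$ | $0$ | $16$ | $3$ |
| $Q$ | $0$ | $-16$ | $1$ |
| $P'$ | $12\mathbf e_1+5\mathbf e_2$ | $4$ | $2$ |
| $Q'$ | $12\mathbf e_1-5\mathbf e_2$ | $-4$ | $4$ |
| $B_s$ | $A_sv_s$ | $s$ | $16s-2$ |

**Lemma 3.** *Let $\mathcal S\subset[2,\infty)$ be finite and nonempty, and let the vectors $v_s$, $s\in\mathcal S$, be sufficiently close to $\mathbf e_1$.*

1. *The letters $P,Q,P',Q'$ and $B_s$, $s\in\mathcal S$, form a configuration whose zeros span $\mathbb R^{|\mathcal S|+4}$.*
2. *Without $P'$ and $Q'$, they form a configuration whose zeros span a hyperplane of $\mathbb R^{|\mathcal S|+2}$.*
3. *In both cases, if two of the vectors $v_s$ coincide, then $W$ contains $v_sv_s^T$ for every $s\in\mathcal S$.*

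*Proof.* The pairs $PP'$, $QQ'$, $P'Q'$, $B_sP$ and $B_sQ$ are tangent, because
$$169-144=5^2,\qquad100-64=6^2,\qquad A_s^2-(s\mp16)^2=(16s\pm1)^2.$$

All other pairs are separated. Separation is an open condition, so it suffices to check this when every $v_s=\mathbf e_1$.

- For $PQ$, $PQ'$ and $QP'$, the quantity $\langle\omega_i-\omega_j\rangle$ is negative.
- For $B_sP'$ and $B_sQ'$, the quantity $\langle\omega_i-\omega_j\rangle-(R_i-R_j)^2$ equals $394+136s-24A_s$ and $374+184s-24A_s$, respectively. Both are negative, since $A_s>16s$ and $s\ge2$.
- For $B_sB_{s'}$, use $(A_s-A_{s'})^2<257(s-s')^2$.

The tangency graph is thus a pentagon with one vertex replicated, and it has no triangle. Put $\xi_i=R_ip_i$. Then
$$C(p)=\Big[\Big(\sum_i\xi_i\Big)^2-4\sum_{\{i,j\}\text{ tangent}}\xi_i\xi_j\Big]+2\sum_{\{i,j\}\text{ separated}}(G_{ij}-R_iR_j)p_ip_j.$$
The Motzkin–Straus theorem [10] says that the bracket is nonnegative for $\xi\ge0$ and any triangle-free graph. So $C\ge0$, and the support of a zero contains no separated pair. The zeros are therefore the normalizations of $e_i/R_i+e_j/R_j$ for tangent $i,j$.

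The edge incidence vectors of a connected graph span a hyperplane if the graph is bipartite, and the whole space otherwise. This proves the first two claims.

For the third, let $\rho=16s-2$. The values of $\phi$ at the zeros on $B_sP$ and $B_sQ$ are proportional to
$$\Big(\frac{e_{B_s}}\rho+\frac{e_P}3,\ \frac{3A_s^2\,v_sv_s^T}{\rho(\rho+3)}\Big)\quad\text{and}\quad\Big(\frac{e_{B_s}}\rho+e_Q,\ \frac{A_s^2\,v_sv_s^T}{\rho(\rho+1)}\Big).$$
Their difference is $(e_P/3-e_Q,\ \kappa_sv_sv_s^T)$, where
$$\kappa_s=\frac{514(1+s^2)}{256s^2-1}.$$
So $W$ contains all the differences $\kappa_sv_sv_s^T-\kappa_{s'}v_{s'}v_{s'}^T$. Since $\kappa_s$ is positive and strictly decreasing, a coincidence $v_s=v_{s'}$ gives $v_sv_s^T\in W$. The other matrices then follow. ∎

**Theorem 2.** *Let $m,n\ge2$.*

1. *The bound $N(m,n)\le n+1$ holds if and only if $m=2$ or $n\le5$.*
2. *If $m\ge3$ and $n\ge m(m-1)/2+5$, then $N(m,n)=n+m(m-1)/2$.*

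*Proof.* A quadratic form that vanishes on an open subset of the sphere is zero. So the matrices $vv^T$, for unit $v$ near $\mathbf e_1$, span $\mathbb S^d$. In Lemma 3 we can therefore arrange $W=\mathbb S^d$ whenever $|\mathcal S|\ge\dim\mathbb S^d+1$.

For the second claim, take $d=m-1$ and $|\mathcal S|=n-4$. By (6), the rank is $n+m(m-1)/2$. Apply Lemma 1 and Proposition 1.

For the first claim, sufficiency follows from Theorem 1, Proposition 1 and the values of $\mathrm{cpr}(n)$ for $n\le5$. Conversely, let $m\ge3$ and $n\ge6$. Take $d=2$ and $|\mathcal S|=n-2\ge4$, and omit $P'$ and $Q'$. The rank is $(n-1)+3$, so $N(m,n)\ge N(3,n)\ge n+2$. ∎

## IV. Alphabets of Comparable Size

The configurations above have fewer than $2n$ zeros, so a quadratic lower bound needs a different construction. Call a zero $p$ *regular* if $(Gp)_l>0$ whenever $p_l=0$. For any zero $p$ and any letter $l$, expanding (3) gives
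$$2(Gp)_l=R_l^2-\langle\omega_l-\omega(p)\rangle. \tag{7}$$

**Proposition 2.** *There are absolute constants $c_0$ and $k_0$ such that, for every $k\ge k_0$, some configuration of $k$ letters in $\mathbb R^{k-1}\times\mathbb R$ has only regular zeros and has rank at least $k^2/2-c_0k$.*

*Proof.* See the Appendix. ∎

**Theorem 3.** *For all $m,n\ge2$, with $k=\min\{m,n\}$ and an absolute implied constant,*
$$N(m,n)=n+k^2/2+O(k).$$

*Proof.* Proposition 1 gives $N(m,n)\le n+k(k-1)/2$. For $k\ge k_0$, join $n-k$ letters of radius zero to the configuration of Proposition 2, and apply Lemma 1. For $k<k_0$, use $N(m,n)\ge N(2,n)=n$. ∎

To remove the error term, we must make both terms of (6) as large as possible. The next lemma handles the first term by attaching small pentagons.

**Lemma 4.** *Let $d\ge2$. Consider a configuration of $k$ letters whose zeros are regular and in which each letter occurs in some zero. It extends to a configuration of at most $5k$ letters that retains these zeros and whose zeros span the whole space.*

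*Proof.* We add four letters at a time. We maintain that the original zeros are regular and that the unit vectors of all added letters lie in $\operatorname{span}T$.

Suppose $e_i\notin\operatorname{span}T$. Then $i$ is an original letter, and $R_i>0$ because $e_i$ is not a zero. We first find a point $\zeta$ with
$$\langle\zeta-\omega_i\rangle=R_i^2,\qquad\langle\zeta-\omega_l\rangle<R_l^2\quad(l\ne i). \tag{8}$$

Take an original zero $p$ whose support $S$ contains $i$, and put $z=\omega(p)$. Since $p$ is an isolated zero, (4) is strict for $q\ne p$. So the points $\omega_l$, $l\in S$, are affinely independent, and $\langle\cdot\rangle$ is positive definite on $U=\operatorname{span}\{\omega_l-z:l\in S\}$.

We can thus choose $v\in U$ so that $h_l=\langle v,\omega_l-z\rangle$ has its unique minimum over $S$ at $l=i$. Since $|S|\ge2$ and $\sum_lp_lh_l=0$, we have $h_i<0$. Choose $\tau$ orthogonal to $U$ for $\langle\cdot,\cdot\rangle$, with $\langle\tau\rangle=-1$. For $\theta>0$ set
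$$\zeta=z+\theta v+\sqrt{\theta^2\langle v\rangle-2\theta h_i}\;\tau.$$
For $l\in S$ we get $\langle\zeta-\omega_l\rangle=R_l^2-2\theta(h_l-h_i)$, as required. For $l\notin S$ and small $\theta$, (8) follows from regularity and (7).

Now take the pentagon of Lemma 3 with $\mathcal S=\{s\}$ and $v_s=\mathbf e_1$. As $s\to\infty$,
$$\frac{\omega_{B_s}}{16s-2}\to w:=\frac{(\sqrt{257}\,\mathbf e_1,\,1)}{16},\qquad\langle w\rangle=1.$$
By (8) and Witt's theorem, some linear isometry $\Lambda$ of $\langle\cdot\rangle$ maps $w$ to $(\omega_i-\zeta)/R_i$. Put $\eta=R_i/(16s-2)$. Apply the map
$$\omega\mapsto\omega_i+\eta\Lambda(\omega-\omega_{B_s})$$
to the pentagon, and multiply its radii by $\eta$. This multiplies its matrix $G$ by $\eta^2$ and turns $B_s$ into letter $i$.

As $s\to\infty$, the other four letters tend to $\zeta$ and their radii tend to zero. By (8), for large $s$ they are separated from every existing letter $l\ne i$. Lemma 2 therefore applies. The five new zeros span a space containing $e_i$ and the four new unit vectors.

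Finally, let $q$ be an original zero and $g$ a new letter. As $s\to\infty$,
$$2(Gq)_g\to\sum_lq_l\big(R_l^2-\langle\zeta-\omega_l\rangle\big),$$
which is positive because $q\ne e_i$. So the original zeros remain regular for large $s$. The process ends after at most $k$ steps. ∎

**Theorem 4.** *There is an absolute constant $c$ such that, for all $m\ge3$ and $n\ge cm$,*
$$N(m,n)=n+m(m-1)/2.$$

*Proof.* For $m<k_0$ this follows from Theorem 2 if $c$ is large. For $m\ge k_0$, take the configuration of Proposition 2 with $k=m$. By (6), its space $W$ has codimension $O(m)$ in $\mathbb S^{m-1}$.

Delete the letters that occur in no zero, and apply Lemma 4. This gives a configuration of $n_1\le5m$ letters whose zeros span $\mathbb R^{n_1}$. Its space $W$ has not decreased, so it has codimension $e=O(m)$.

For large $c$ we have $n-n_1-4\ge e+2$. By Remark 1, we can join the configuration in part 1 of Lemma 3, with $|\mathcal S|=n-n_1-4$. Choose its vectors $v_s$ so that two of them coincide and the matrices $v_sv_s^T$ span $\mathbb S^{m-1}$ modulo $W$. The union has $n$ letters and rank $n+m(m-1)/2$. Lemma 1 and Proposition 1 finish the proof. ∎

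**Remark 2.** Outside the ranges of Theorems 1, 2 and 4, we determine $N(m,n)$ only up to the error term of Theorem 3. Also, filters that are only approximately optimal can be much smaller. If $Y$ lies in an interval of length $\ell$, rounding $\mathbb E[Y|Z]$ to $K$ levels preserves privacy and adds at most $\ell^2/(4K^2)$ to the MMSE.

## Appendix: Proof of Proposition 2

We use $O(\sqrt k)$ variables $w$ to decode a string of symbols from one real number. The string then selects two of the remaining variables $x$. The decoding by successive scales is in the spirit of [11] and of the sawtooth construction in [17]. The selection uses a small superimposed code [6].

We write $H^{(2)}$ for the homogeneous quadratic part of a polynomial $H$. We repeatedly use Finsler's lemma: if a quadratic form $B$ is positive semidefinite on a space $V$, and a form $A$ is positive definite on $\{v\in V:B(v)=0\}$, then $A+\lambda B$ is positive definite on $V$ for all large $\lambda$.

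*Step 1: Decoding a string.* Let $h=\lceil\sqrt k\rceil$ and $b=2h$. There are nine blocks $\beta=1,\dots,9$. The symbols are $u\in\{1,\dots,b\}$ in the first eight blocks and $u\in\{1,2\}$ in the ninth. Each symbol has two variables, $w_{\beta,3u}$ and $w_{\beta,3u+1}$, for a total of $16b+4$ variables. Define
$$\sigma_\beta=\sum_jw_{\beta,j},\qquad r_\beta=\frac{\sum_jj\,w_{\beta,j}}{3b+2},\qquad f_\beta=\sum_uw_{\beta,3u+1},$$
$$N_\beta=\sum_{j<j'}\big((j-j')^2-1\big)w_{\beta,j}w_{\beta,j'}.$$
Put $r_{10}=1/2$. With positive constants $\lambda_0,\dots,\lambda_9$ chosen below, let
$$\Pi=\sum_{\beta=1}^9\lambda_\beta N_\beta+\lambda_0\sum_{\beta=1}^9\big[(\sigma_\beta-1)^2+(f_\beta-r_{\beta+1})^2\big].$$

The coefficients of $N_\beta$ vanish on the pairs $\{3u,3u+1\}$ and are positive on all other pairs. So $\Pi\ge0$ for $w\ge0$, and its zeros there are points $w(\mathbf u)$, one for each string $\mathbf u=(u_1,\dots,u_9)$. The nonzero coordinates of $w(\mathbf u)$ are given recursively by
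$$w_{\beta,3u_\beta}=1-r_{\beta+1},\qquad w_{\beta,3u_\beta+1}=r_{\beta+1},\qquad r_\beta=\frac{3u_\beta+r_{\beta+1}}{3b+2}\in(0,1). \tag{9}$$

We need three properties.

(a) At $w(\mathbf u)$, the partial derivative of $\Pi$ in each vanishing coordinate is positive.

(b) The form $\Pi^{(2)}$ is positive definite on the coordinate subspace of the support of $w(\mathbf u)$.

(c) For suitable $\lambda_0,\dots,\lambda_9$, the form $\Pi^{(2)}$ is positive definite on $\{r_1=0\}$.

Property (a) follows from the signs of the coefficients of $N_\beta$, since the squares have zero gradient at $w(\mathbf u)$. For (b), each $N_\beta$ vanishes on the subspace, and there the equations
$$\sigma_\beta=0\ \ (\beta\le9),\qquad f_\beta=r_{\beta+1}\ \ (\beta\le8),\qquad f_9=0 \tag{10}$$
force blocks $9,8,\dots,1$ to vanish in turn.

For (c), let $V_\beta$ be the subspace on which (10) holds, $r_1=0$, and all blocks before $\beta$ vanish. On $V_\beta$ we have $\sigma_\beta=r_\beta=0$. The identity
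$$N_\beta=\sigma_\beta\sum_jj^2w_{\beta,j}-\Big(\sum_jj\,w_{\beta,j}\Big)^2-\frac{\sigma_\beta^2}2+\frac12\sum_jw_{\beta,j}^2$$
shows that $N_\beta$ is positive semidefinite on $V_\beta$, with null space $V_{\beta+1}$. Since $V_{10}=\{0\}$, Finsler's lemma lets us choose $\lambda_9,\dots,\lambda_1$ in turn so that $\sum_\beta\lambda_\beta N_\beta$ is positive definite on $V_1$. One more application gives $\lambda_0$.

*Step 2: Selecting a pair.* For large $k$, choose $I\subset\{1,\dots,h\}^2$ with $|I|=k-16b-5\ge2$. Introduce a variable $x_i$ for each $i\in I$, so that there are $k-1$ variables in all. Give $i=(i_1,i_2)$ four labels in $\{1,\dots,b\}$:
$$\chi_1(i)=i_1,\quad\chi_2(i)=i_2,\quad\chi_3(i)=i_1+i_2,\quad\chi_4(i)=i_1-i_2+h.$$
Distinct indices agree in at most one of the four labels.

Call a string *proper* if $u_{2q-1}\ne u_{2q}$ for $q=1,\dots,4$. A proper string *selects* $i$ if $\chi_q(i)\in\{u_{2q-1},u_{2q}\}$ for all four $q$. Every pair of indices is selected by some proper string. No string selects three indices: for each of the four values of $q$, two of them would agree, but there are only three pairs.

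Put $\bar w_{\beta,u}=w_{\beta,3u}+w_{\beta,3u+1}$, and define
$$\ell_i(w)=2\sum_{q=1}^4\big(\bar w_{2q-1,\chi_q(i)}+\bar w_{2q,\chi_q(i)}\big)-7,$$
$$F(w,x)=2+\sum_{i\in I}\big(x_i^2-2x_i\ell_i(w)\big)+81|I|\sum_{q=1}^4\sum_u\bar w_{2q-1,u}\bar w_{2q,u}.$$

Let $w=w(\mathbf u)$ and $x\ge0$. We always have $\ell_i\le9$, so $F\ge2$ if $\mathbf u$ is not proper. If $\mathbf u$ is proper, the last sum vanishes, $\ell_i=1$ for selected $i$, and $\ell_i\le-1$ for all other $i$. Hence $F\ge0$ on the part of the orthant where $\Pi=0$, and its zeros there form the finite set
$$T_0=\{(w(\mathbf u),\,e_i+e_j):\ i\ne j,\ \mathbf u\text{ is proper and selects } i\text{ and }j\}.$$

*Step 3: Counting dimensions.* Let $r$ be the dimension of the space of functions on $T_0$ given by polynomials of degree at most two. We claim that $r\ge k^2/2-O(k)$.

These polynomials form a space of dimension $k(k+1)/2$. Those of the form
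$$\sum_{\{i,j\},\,i\ne j}P_{ij}x_ix_j+\sum_ix_ig_i(w),\qquad g_i\text{ linear}, \tag{11}$$
form a subspace of codimension $O(k+b^2)=O(k)$. So it suffices to show that the polynomials (11) vanishing on $T_0$ form a space of dimension $O(k)$.

Such a polynomial satisfies
$$P_{ij}+(g_i+g_j)(w(\mathbf u))=0 \tag{12}$$
whenever $\mathbf u$ selects $i$ and $j$. In particular, the $g_i$ determine the $P_{ij}$.

Suppose that $i\ne j$ and $\chi_q(i)=\chi_q(j)=t$. Let $\beta\in\{2q-1,2q\}$. Take a string that selects $i$ and $j$ and has the symbol $t$ in the other block of this pair. It still selects them if $u_\beta$ is replaced by any $u\ne t$ and $u_9$ is chosen freely.

Under these changes, $\rho=r_{\beta+1}$ takes two distinct values, according to $u_9$. The blocks after $\beta$ depend only on $u_9$. By (9), the blocks before $\beta$ are affine functions of $3u+\rho$. Let $\gamma\in\mathbb R^{2b}$ be the coefficient vector of $g_i+g_j$ on block $\beta$. By (12), for each of the two values of $\rho$,
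$$(1-\rho)\gamma_{3u}+\rho\,\gamma_{3u+1}$$
is an affine function of $u\ne t$. The same then holds for $\gamma_{3u}$ and $\gamma_{3u+1}$ separately. So $\gamma$ lies in a space $E_t$ of dimension at most six that depends only on $t$.

If at least three indices $i,j,l$ have $\chi_q=t$, the identity
$$2g_i=(g_i+g_j)+(g_i+g_l)-(g_j+g_l)$$
puts the block-$\beta$ coefficient vector of $g_i$ itself in $E_t$. At most $8b$ indices lie in a fiber of some $\chi_q$ with fewer than three elements. For every other index, $g_i$ is confined to a space of dimension at most $8\cdot6+4=52$. The total dimension is at most $52|I|+8b(16b+4)=O(k)$, which proves the claim.

*Step 4: Passing to one nonnegative quadratic.* Write $v=(w,x)$, and let $\mathcal V=\{v\ge0:\sum_lv_l\le12\}$. Points of $T_0$ have coordinate sum $11$.

Choose an $r$-dimensional space $\mathcal Q$ of polynomials of degree at most two that contains the constants and restricts injectively to $T_0$. As in Lemma 1, choose a law $\mu$ with support $T_0$ such that the functional $\mathbb E_\mu$ on $\mathcal Q$ is not a combination of fewer than $r$ evaluations at points of $T_0$.

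For $L>0$ put $\delta_L=-\min_{\mathcal V}(F+L\Pi)\ge0$. By Step 2 and compactness, $\delta_L\to0$ as $L\to\infty$. Consider the problem of minimizing $\mathbb E_\mu J$ over all $J\in\mathcal Q$ with
$$F+L\Pi+J\ge0\quad\text{on }\mathcal V.$$
The constant $\delta_L$ is feasible, and every feasible $J$ is nonnegative on $T_0$. So the feasible $J$ with $\mathbb E_\mu J\le\delta_L$ form a nonempty compact set, on which $\|J\|\le\text{const}\cdot\delta_L$. A minimizer $J_L$ therefore exists, and $J_L\to0$.

Let $C_L=F+L\Pi+J_L$, and let $T_L$ be its zero set in $\mathcal V$. This set is compact. It is nonempty, since otherwise we could subtract a constant from $J_L$. As $L\to\infty$, every limit point of the sets $T_L$ has $\Pi=0$ and $F\le0$, and so belongs to $T_0$.

The functional $\mathbb E_\mu$ on $\mathcal Q$ lies in the convex hull of the evaluations at points of $T_L$. Otherwise, separation gives $J\in\mathcal Q$ with $J>0$ on $T_L$ and $\mathbb E_\mu J<0$. Then $J_L+\theta J$ is feasible for small $\theta>0$, contrary to minimality.

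For all large $L$, these evaluations span a space of dimension $r$. If not, Carathéodory's theorem writes $\mathbb E_\mu$ as a nonnegative combination of fewer than $r$ of them, for arbitrarily large $L$. The weights sum to one because $1\in\mathcal Q$. Passing to a limit contradicts the choice of $\mu$.

*Step 5: The zeros and the curvature of $C_L$.* Let $L$ be large, so that each $v\in T_L$ is near some $v^*\in T_0$. The partial derivative of $C_L$ at $v$ is positive in every coordinate that vanishes at $v^*$. For a $w$-coordinate this follows from (a). For an $x$-coordinate it follows from $\ell_i(v^*)\le-1$ and $J_L\to0$. Since $v$ minimizes $C_L$, these coordinates vanish at $v$. So $v$ and $v^*$ have the same support.

Let $V$ be either the coordinate subspace of this support or the hyperplane $\{r_1=0\}$ of $\mathbb R^{k-1}$. By (b) and (c), $\Pi^{(2)}$ is positive semidefinite on $V$ and vanishes there only when $w=0$. When $w=0$, we have $F^{(2)}=|x|^2$. By Finsler's lemma, $F^{(2)}+L\Pi^{(2)}$ is positive definite on $V$, uniformly for large $L$. Since $J_L\to0$, so is $C_L^{(2)}$.

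Fix such an $L$. Strict convexity on the coordinate subspaces shows that at most one point of $T_L$ is near each point of $T_0$. So $T_L$ is finite.

Definiteness on $\{r_1=0\}$ and Finsler's lemma give $\Gamma>0$ and an invertible linear map $a$ of $\mathbb R^{k-1}$ with
$$C_L^{(2)}(v)=|a(v)|^2-y(v)^2,\qquad y=\sqrt\Gamma\,r_1.$$
Identify $\mathcal V$ with the simplex on $k$ letters through $p=(v/12,\ 1-\sum_lv_l/12)$. Then $C_L$ has the form (3), and it defines a configuration.

Since $a$ is invertible, the coordinates of $\phi$ span all polynomials of degree at most two in $v$. By Steps 3 and 4, the rank is at least $r\ge k^2/2-O(k)$.

Finally, at each zero the last coordinate of $p$ is positive. The partial derivatives of $C_L$ vanish on the support of $v$ and are positive off it. As $2(Gp)_l$ is the derivative of $C_L$ at $p$ in the direction $e_l-p$, every zero is regular. ∎
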